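# The Nyström method can outperform exact empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization with a convex Lipschitz loss over the span of a random subset of the data. Existing theory for this Nyström method describes when it is as accurate as the exact kernel machine. We show that it can be more accurate by a power of the sample size. When the kernel has a nugget, the loss at the Nyström points acts as an $\ell^1$ penalty on the coefficients. As a result, uniform sampling with a Matérn kernel on the torus attains the minimax rate $n^{-2s/(2s+d)}$, up to logarithms, on spatially inhomogeneous Besov classes $B^s_{q,\infty}$ with $q<2$. For the absolute, pinball, Huber and other Lipschitz losses with two-sided growth, we prove this when $s>d$ and $q\ge 1+d/(2s+d)$. For the logistic loss with vanishing label smoothing, we prove it for all $1\le q<2$ and $s>d/q$. Kernel methods based on the square loss are polynomially slower on these classes. For the Huber and logistic losses, we show that the exact minimizer is polynomially slower too. The number of Nyström points we use is optimal up to logarithms.

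## 1 Introduction

Kernel machines are expensive on large datasets. The Nyström method reduces their cost by searching for a solution in the span of $m\ll n$ training points (Smola and Schölkopf, 2000; Williams and Seeger, 2001). For the square loss and for self-concordant losses, this can be done with no deterioration of the learning rate (Bach, 2013; Rudi et al., 2015; Marteau-Ferey et al., 2019; Wang and Wang, 2026).

Della Vecchia et al. (2024) obtained results of this kind for general convex Lipschitz losses, and asked how the choice of loss interacts with subsampling. In their bounds a general loss is a handicap. With eigenvalues decaying as $j^{-1/p}$, it requires $n^{2p/(1+p)}$ points where the square loss requires $n^{p/(1+p)}$. All these analyses treat the projection as a source of error, so the best they can show is that nothing is lost.

We ask whether something can be gained. A natural test is the estimation of functions whose smoothness varies in space. On Besov classes with integrability $q<2$, estimators that are linear in the labels miss the minimax rate (Donoho and Johnstone, 1998; Zhang et al., 2002). This covers kernel ridge regression with any kernel, together with its Nyström and random feature approximations. It is also a standard argument for the superiority of neural networks over kernel methods (Suzuki, 2019). Changing the loss is not expected to help, since the exact minimizer can typically be linearized (see Kalogridis, 2026).

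We show that a Lipschitz loss and subsampling together overcome this barrier. The reason is that the Nyström points are themselves training points. If the kernel has a nugget, that is, an extra term on its diagonal, then the prediction at each Nyström point contains a multiple of that point's own coefficient. A Lipschitz loss charges this term linearly, and so produces an $\ell^1$ penalty.

Several earlier ideas are related. An $\ell^1$ penalty can be added to least absolute deviations by appending artificial observations (Wang et al., 2007). Here real observations play that role, and their noise is the main obstacle. Explicit $\ell^1$ and total variation penalties are known to be spatially adaptive (Mammen and van de Geer, 1997), and have been studied for quantile splines and kernel expansions (Koenker et al., 1994; Shi et al., 2011). The underlying nonlinear approximation by kernel translates was developed by DeVore and Ron (2010). Nuggets appear in soft margin classification (Cortes and Vapnik, 1995), for inputs with high-dimensional noise (El Karoui, 2010), and in benign overfitting (Haas et al., 2023), where they have a quadratic effect. We know of no earlier result in which label-independent Nyström sampling beats the linear minimax rate.

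Section 2 describes the setting. Section 3 studies exact empirical risk minimization (ERM), and Section 4 studies ERM on random subspaces. Section 5 proves minimax rates for general losses. Section 6 treats classification and compares the results. Proofs are in the appendix.

**Main contributions.** Theorem 2 shows that exact ERM with the Huber or logistic loss does not improve on the linear rate. Theorem 3 shows that the Nyström method with a constant nugget does. Theorem 4, our central result, shows that with a random nugget it attains the minimax rate for general Lipschitz losses with two-sided growth. Theorem 5 gives the minimax rate in classification, with a constant nugget, on the whole range $1\le q<2$, $s>d/q$.

## 2 Setting and notations

Let $(X,Y)$ take values in $\mathbb T^d\times\mathcal Y$, where $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We observe $n$ independent copies $(x_i,y_i)$. The risk of a function $f$ is $L(f)=\mathbb E\,\ell(Y,f(X))$, and the target $f_*(x)$ minimizes $a\mapsto\mathbb E[\ell(Y,a)\mid X=x]$.

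The norms $\|\cdot\|_q$ refer to normalized Lebesgue measure. Let $f=\sum_{l\ge0}\Pi_lf$ be a smooth Littlewood–Paley decomposition. The block $\Pi_lf$ has frequencies $|k|\le2^{l+1}$, and also $|k|\ge2^{l-1}$ if $l\ge1$.

**Assumption 1 (Besov target).** The law of $X$ has a density bounded above and away from zero. For some $1\le q<2$ and $s>d/q$, the target belongs to
$$\mathcal F=\Big\{f:\ \sup_{l\ge0}2^{ls}\|\Pi_lf\|_q\le B\Big\}.$$

The class $\mathcal F$ is a ball of $B^s_{q,\infty}$ and is bounded in $L^\infty$. Its smoothness measured in $L^2$ is only
$$s'=s-\frac dq+\frac d2\ \in\ \Big(\frac d2,\ s\Big).$$

**Assumption 2 (Lipschitz loss with two-sided growth).** Each $\ell(y,\cdot)$ is convex and $G$-Lipschitz. It has a minimizer $a_y$, measurable in $y$, and for some $b\ge1$,
$$\ell(y,a_y+v)-\ell(y,a_y)\ge |v|/b-1,\qquad \mathbb P(|a_Y|>|v|)\le b\,e^{-|v|/b}\qquad\text{for all }v\in\mathbb R .$$

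**Assumption 3 (Locally quadratic risk).** For some $D\ge1$ and all $|v|\le1$, almost surely,
$$v^2/D\le\mathbb E\big[\ell(Y,f_*(X)+v)-\ell(Y,f_*(X))\mid X\big]\le Dv^2 .$$

**Example 1 (Regression).** Let $Y=f_0(X)+\xi$ with independent standard Gaussian noise, and let $\ell(y,a)=h(y-a)$. Assumptions 2 and 3 hold for every convex Lipschitz $h$ that tends to infinity in both directions, because the Gaussian smoothing of $h$ has a positive continuous second derivative. This includes the absolute, pinball and $\varepsilon$-insensitive losses. It also includes the Huber loss, for which $h'(v)=\max(-1,\min(v,1))$. The target is $f_0$ plus a constant, which vanishes when $h$ is even.

**Example 2 (Classification).** In the logistic model, $Y\in\{\pm1\}$ and $\mathbb P(Y=1\mid X)=1/(1+e^{-f_*(X)})$. The logistic loss with label smoothing $\omega$ (Szegedy et al., 2016) is
$$\ell_\omega(y,a)=(1-\omega)\log(1+e^{-ya})+\omega\log(1+e^{ya})=\log(1+e^{-ya})+\omega ya .$$
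In this model $f_*$ always denotes the target of $\ell_0$.

We use the periodic Matérn kernel of order $t>d$,
$$K(x)=\sum_{k\in\mathbb Z^d}\sigma_ke^{ik\cdot x},\qquad\sigma_k=(1+|k|^2)^{-t/2},$$
whose eigenvalues decay as $j^{-1/p}$ with $p=d/t$. To define the nugget, attach to each input an independent mark $u$, uniform on $[0,1]$. For $\rho,S\ge0$, let $\mathcal H$ be the reproducing kernel Hilbert space of
$$K(x-x')+\rho\,(1+Su)\,\mathbf 1\{(x,u)=(x',u')\}.\tag{1}$$
The kernel matrix is thus the Matérn matrix with
$$\rho_i=\rho(1+Su_i)$$
added to its $i$-th diagonal entry. If $S=0$, the marks play no role and the kernel is translation invariant.

### 2.1 Notation

The letter $C$ denotes positive constants depending only on $d,s,q,t$ and the constants in the assumptions. We write $a\lesssim b$ if $a\le Cb\log^Cn$, so **this symbol hides logarithmic factors**. All statements are for $n\ge C$.

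We write $K_{>r}$ for the part of the Fourier series of $K$ with $|k|>r$, and $D_r=\sum_{|k|\le r}e^{ik\cdot x}$. The function $K^{-1}\phi$ has Fourier coefficients $\hat\phi_k/\sigma_k$. Sobolev spaces are denoted by $H^a$. A coefficient vector $c$ is identified with the measure $\sum_jc_j\delta_{x_j}$, and
$$f_c=K*c=\sum_jc_jK(\cdot-x_j).$$
For a measure $\nu$, $\|\nu\|_1$ is its total variation.

## 3 Empirical risk minimization

The exact estimator is
$$\hat w_\lambda=\arg\min_{w\in\mathcal H}\hat L_\lambda(w),\qquad\hat L_\lambda(w)=\frac1n\sum_{i=1}^n\ell\big(y_i,w(x_i,u_i)\big)+\lambda\|w\|_{\mathcal H}^2 .$$

### 3.1 Computational aspects

By the representer theorem, $\hat w_\lambda$ equals $f_c$ away from the training inputs, for some $c\in\mathbb R^n$. Forming the kernel matrix takes order $n^2$ evaluations. The nugget only smooths the loss: it replaces $\ell(y_i,a)$ by the Moreau envelope $\min_v\{\ell(y_i,a+v)+\lambda nv^2/\rho_i\}$. The penalty remains a squared Sobolev norm.

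### 3.2 Statistical analysis

In the Gaussian and logistic models, no estimator has squared $L^2$ error of smaller order than $n^{-2s/(2s+d)}$ uniformly on $\mathcal F$, since $\mathcal F$ contains a Hölder ball (Stone, 1982; Yang, 1999). We recall two further benchmarks. An estimator is *linear* if it has the form $\sum_iy_iw_i$, where the functions $w_i$ depend only on the inputs and on independent randomness.

**Proposition 1 (known).** *Let $X$ be uniform, in the Gaussian or logistic model.*

*(a) For every linear estimator of $\mathbb E[Y\mid X]$, there is $f_*\in\mathcal F$ for which the squared $L^2$ error is at least $n^{-2s'/(2s'+d)}/C$ with probability at least $1/24$.*

*(b) Suppose that an estimator of $f_*$ lies in an $m$-dimensional space chosen without using the labels. Then there is $f_*\in\mathcal F$ for which the squared $L^2$ error is at least $m^{-2s'/d}/C$ with probability at least $1/3$.*

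Appendix C contains a proof. Exact ERM with a non-quadratic loss is not a linear estimator, but it can be subject to the same limit.

**Theorem 2.** *Let $X$ be uniform and fix any $t>d$. Consider either*

*(a) the Gaussian model with the Huber loss and $0\le S\le\sqrt n$, or*

*(b) the logistic model with the loss $\ell_\omega$, $0\le\omega\le1/4$, and $S=0$.*

*For each $n$ there is $f_*\in\mathcal F$ such that, for all $\lambda>0$ and $\rho\ge0$,*
$$\|\hat w_\lambda-f_*\|_2^2\gtrsim n^{-\frac{2s'}{2s'+d}}$$
*with probability $1-o(1)$, uniformly in the parameters. In case (b), one event works for all $(\lambda,\rho,\omega)$ simultaneously.*

The proof is in Appendix A. The parameters may be tuned with knowledge of $f_*$, and in case (b) they may also depend on the data.

## 4 ERM on random subspaces

We choose $m$ Nyström points uniformly without replacement. By exchangeability, we may take the first $m$ points. Let $\mathcal B_m\subset\mathcal H$ be the span of the kernel (1) at these points, and let
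$$\hat\beta_{\lambda,m}=\arg\min_{\beta\in\mathcal B_m}\hat L_\lambda(\beta).$$
This is the estimator of Della Vecchia et al. (2024), with uniform sampling.

### 4.1 Computational aspects

The method uses $m$ columns of the kernel matrix, hence $nm$ kernel evaluations. The element $\beta_c\in\mathcal B_m$ with coefficients $c\in\mathbb R^m$ equals $f_c$ except at the Nyström points. Therefore
$$\hat L_\lambda(\beta_c)=\frac1n\sum_{i>m}\ell\big(y_i,f_c(x_i)\big)+\frac1n\sum_{j\le m}\ell\big(y_j,f_c(x_j)+\rho_jc_j\big)+\lambda\|\beta_c\|^2_{\mathcal H}.\tag{2}$$

To interpret the middle term, take the absolute loss in Example 1 and suppose that $f_c$ is close to $f_*$. The term is then close to
$$\frac1n\sum_{j\le m}\rho_j\Big|c_j-\frac{\xi_j}{\rho_j}\Big| .$$
This is a weighted $\ell^1$ penalty with a noisy center. Ignoring the center would cause an error of order $m/n$. Together with Proposition 1(b), that gives back exactly the linear rate. The results below rest on three different ways of avoiding this error.

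### 4.2 Statistical analysis

Each theorem specifies a resolution $N$, and then uses
$$R=N^{s/s'},\qquad m=\lceil R^d\log^2n\rceil,\qquad0<\lambda\le\rho/n^3 .\tag{3}$$
Let $\bar s\in(s',s)$ be the harmonic mean of $s$ and $s'$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $a_Y-f_*(X)$ be symmetric given $X$. Use (3) with*
$$N^{2s}=n^{\frac{2\bar s}{2\bar s+d}},\qquad t=\frac{qs}{2-q},\qquad\rho=nN^{-t-s},\qquad S=0 .$$
*Then, with probability at least $1-C/n$,*
$$L(\hat\beta_{\lambda,m})-L(f_*)\le C\|\hat\beta_{\lambda,m}-f_*\|_2^2\lesssim n^{-\frac{2\bar s}{2\bar s+d}} .$$

The proofs of Theorems 3–5 are in Appendix B. Since $\bar s>s'$, every even loss in Example 1 beats all linear estimators with a translation invariant kernel. The proof uses cancellations among the random signs of the center.

## 5 Minimax rates

A random nugget closes the remaining gap and removes the need for symmetry. Most Nyström points receive a large nugget, so their centers are close to zero and their coefficients are expensive. A sparse subset receives a small nugget and is cheap. The cheap points represent the smooth part of the target, while the expensive ones are needed only where it is irregular.

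**Theorem 4.** *Let Assumptions 1–3 hold with $s>d$ and $q\ge1+d/(2s+d)$. Use (3) with*
$$N=n^{\frac1{2s+d}},\qquad t=\frac{qs}{2-q}-d,\qquad\rho=nN^{-t-s},\qquad S=(R/N)^d .$$
*Then, with probability at least $1-C/n$,*
$$L(\hat\beta_{\lambda,m})-L(f_*)\le C\|\hat\beta_{\lambda,m}-f_*\|_2^2\lesssim n^{-\frac{2s}{2s+d}} .$$

The condition on $q$ holds for all $q\ge4/3$, and for any $q>1$ once $s$ is large enough. Since $s\le2s'$, we have $S\le N^d\le\sqrt n$, so Theorem 2(a) applies to this kernel. For the Huber loss, restricting the minimization to $\mathcal B_m$ therefore improves the worst-case rate from the linear one to the minimax one.

By Proposition 1(b), squared error $N^{-2s}$ requires dimension at least $R^d/C$. The number of Nyström points in (3) is thus optimal up to logarithms, among all subspaces chosen without the labels.

## 6 From regression to classification

With binary labels, a constant nugget is enough. The loss $\ell_\omega(y,\cdot)$ has slope at most $\omega$ on one side of its minimizer. Taking $\omega$ small and $\rho$ large keeps the strength $\omega\rho/n$ of the penalty fixed, and moves its center towards zero. In exchange, $c_j$ is essentially forced to have the sign of $y_j$. This is harmless, because both labels occur in every region.

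**Theorem 5.** *In the logistic model, let Assumption 1 hold. Train with the loss $\ell_\omega$, using (3) with*
$$N=n^{\frac1{2s+d}},\qquad t=\frac{qs}{2-q},\qquad\omega=N^{-s},\qquad\rho=nN^{-t},\qquad S=0 .$$
*Then, with probability at least $1-C/n$, the unsmoothed logistic risk $L_0$ satisfies*
$$L_0(\hat\beta_{\lambda,m})-L_0(f_*)\le C\|\hat\beta_{\lambda,m}-f_*\|_2^2\lesssim n^{-\frac{2s}{2s+d}} .$$

The same $L^2$ bound holds for $\tanh(\hat\beta_{\lambda,m}/2)$ as an estimator of $\mathbb E[Y\mid X]$. The result can therefore be compared with both Proposition 1(a) and Theorem 2(b).

### 6.1 Discussion of the results

The table omits logarithms. Its last two columns refer to $d=1$, $s=2$, $q=6/5$, for which Theorem 4 uses the periodic exponential kernel.

| Method | Squared error | Example rate | Example $m$ |
|---|---|---|---|
| Linear estimators (Proposition 1) | $\ge n^{-2s'/(2s'+d)}$ | $n^{-10/13}$ | any |
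| Exact ERM, Huber or logistic (Theorem 2) | $\ge n^{-2s'/(2s'+d)}$ | $n^{-10/13}$ | $n$ |
| Nyström, constant nugget (Theorem 3) | $\le n^{-2\bar s/(2\bar s+d)}$ | $n^{-40/51}$ | $n^{4/17}$ |
| Nyström, random nugget (Theorem 4) | $\le n^{-2s/(2s+d)}$ | $n^{-4/5}$ | $n^{6/25}$ |
| Nyström, label smoothing (Theorem 5) | $\le n^{-2s/(2s+d)}$ | $n^{-4/5}$ | $n^{6/25}$ |

For $q=1$ and $s$ close to $d$, the exponents in Theorems 2 and 5 approach $1/2$ and $2/3$.

The nugget must enter the sampled columns. Adding it only to the $m\times m$ matrix in the regularizer gives a ridge penalty. Its required size depends on the class: it grows with $n$ when $q=1$, and tends to zero when $q$ is close enough to $2$.

The discontinuity of (1) is inessential. A continuous positive definite spike of width $n^{-C}$ leaves the kernel matrix unchanged with probability $1-C/n$. Since the fitted coefficients are polynomially bounded, it has a negligible effect on the risk.

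Our results are for the torus, and the parameters depend on $(s,q)$. We do not claim that Theorem 3 or the range of $q$ in Theorem 4 is sharp. The upper bounds do not cover the hinge loss or the unsmoothed logistic loss, which grow in only one direction.

## A Proof of Section 3

We first bound the values of a kernel expansion at its centers by its $L^2$ norm. The argument is in the spirit of the inverse estimates of Mhaskar et al. (2010). Let $\delta_i$ be the distance from $x_i$ to the nearest other input.

**Lemma 6.** *If $\min_i\delta_i\ge n^{-3}$, then $\sum_i\delta_i^df_c(x_i)^2\lesssim\|f_c\|_2^2$ for all $c\in\mathbb R^n$.*

*Proof.* Fix $\delta\in[n^{-3},\max_i\delta_i]$, and put $I=\{i:\delta_i\ge\delta\}$ and $h=\delta/\log n$. It suffices to prove
$$\sum_{i\in I}f_c(x_i)^2\le Ch^{-d}\|f_c\|_2^2,\tag{4}$$
and then to sum over $O(\log n)$ dyadic values of $\delta$.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put $\phi=\sum_{i\in I}c_i\chi((\cdot-x_i)/h)$. The supports are disjoint, so $\|\phi\|_{H^a}^2\le Ch^{d-2a}\sum_Ic_i^2$ for integers $0\le a\le t+1$, and for $a=t$ by interpolation. Since $\sum_Ic_i^2=\langle f_c,K^{-1}\phi\rangle$, we get
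$$\sum_{i\in I}c_i^2\le Ch^{d-2t}\|f_c\|_2^2.\tag{5}$$
The case $\delta=n^{-3}$ gives $\|c\|_1\le n^C\|f_c\|_2$.

Now write $K=K_1+K_2$ by splitting the integral
$$\sigma_k=\frac1{\Gamma(t/2)}\int_0^\infty v^{t/2-1}e^{-v(1+|k|^2)}\,dv$$
at $v=h^2$. The Gaussian bound on the heat kernel gives $|K_1(x)|\le Ch^{t-d}e^{-|x|^2/(8h^2)}$. Hence, for $i\in I$,
$$|K_1*c(x_i)|\le Ch^{t-d}|c_i|+Ce^{-(\log^2n)/8}\|c\|_1 .$$
By (5), the contribution of $K_1*c$ satisfies (4).

The Fourier coefficients of $K_2*c$ are those of $f_c$, multiplied by factors at most $Ce^{-h^2|k|^2/2}$. Thus $h^a\|K_2*c\|_{H^a}\le C\|f_c\|_2$ for $0\le a\le d$. Sobolev embedding on the disjoint balls $B(x_i,h)$ gives (4) for this part too. ∎

**Proof of Theorem 2.** Write $\hat f=f_c$ for the estimator away from the training inputs, and put $\eta_i=\rho_i/(2\lambda n)$.

*Step 1: optimality conditions.* We have $2\lambda nc_i=-\partial_a\ell(y_i,\hat f(x_i)+\rho_ic_i)$. We claim that this implies
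$$|\mu nc_i-\theta_iz_i|\le\theta_i|\hat f(x_i)|,\qquad\frac1n\sum_i\theta_i^2=1,\qquad\max_i\theta_i^2\le16\sqrt n,\tag{6}$$
where $\mu,\theta_i>0$ depend only on the parameters and the marks, and $z_i$ is defined below.

For the Huber loss, $2\lambda n(1+\eta_i)c_i$ equals $y_i-\hat f(x_i)$ clipped at $\pm(1+\eta_i)$. Let $z_i$ be $y_i$ clipped at that level, and take $\theta_i$ proportional to $1/(1+\eta_i)$. With probability $1-o(1)$, at least $n/(2+2S)$ marks are below $1/(1+S)$. Their weights are at least half the largest weight, which gives the last bound in (6). We condition on such marks.

For the logistic loss, put $\varphi(v)=\ell_\omega(1,v)$ and $\eta=\eta_1$, and let $\psi(v)$ solve $\psi=-\varphi'(v+\eta\psi)$. Then $2\lambda nc_i=y_i\psi(y_i\hat f(x_i))$. Since $0\le\varphi''\le1/4$ and $-\varphi'(0)\ge1/4$,
$$|\psi'|\le\frac1{4+\eta}\le\psi(0).$$
So (6) holds with $z_i=y_i$, $\theta_i=1$ and $\mu=2\lambda/\psi(0)$.

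The hypothesis of Lemma 6 holds with probability $1-C/n$. Multiply (6) by $\phi(x_i)/n$, sum, and apply Cauchy–Schwarz. For every real trigonometric polynomial $\phi$, we obtain
$$\Big|\mu\langle\hat f,K^{-1}\phi\rangle-\frac1n\sum_i\theta_iz_i\phi(x_i)\Big|\lesssim\|\hat f\|_2\,[\phi],\qquad[\phi]^2=\frac1{n^2}\sum_i\theta_i^2\delta_i^{-d}\phi(x_i)^2.\tag{7}$$

*Step 2: the target.* Define $r$ by $r^{2s'+d}=n\log^Jn$, where $J$ is a large constant. The logarithmic powers hidden below do not depend on $J$. Let $\chi\ne0$ be smooth, real, even and supported in $\{1\le|k|\le2\}$, and put
$$f_*=C^{-1}r^{-s'-d/2}\sum_k\chi(k/r)e^{ik\cdot x}.$$
The sum has $L^q$ norm $O(r^{d-d/q})$, so $f_*\in\mathcal F$ for large $C$. Moreover, $\|f_*\|_2$ is of order $r^{-s'}\gg n^{-1/2}$, and $\|f_*\|_\infty\to0$.

In both models, $|\mathbb E[z_i\mid x_i]|\le|f_*(x_i)|$. Given $x_i$, the variable $\zeta_i=z_i-\mathbb E[z_i\mid x_i]$ is uniformly sub-Gaussian, with variance at least $1/C$. We use the test functions
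$$\phi_1=K*f_*,\qquad\phi_2=\frac1n\sum_i\theta_i\zeta_iD_r(\cdot-x_i).$$

*Step 3: a likely event.* Since $\mathbb P(\delta_i^d\le v\mid x_i)\le Cnv$, we have $\mathbb E[\delta_i^{-d}\mathbf 1\{\delta_i\ge n^{-3}\}\mid x_i]\le Cn\log n$. By Markov's and Chebyshev's inequalities, with probability $1-o(1)$,
$$[1]\lesssim1,\qquad[\phi_1]\lesssim\|\phi_1\|_2,\qquad\frac1n\sum_i\theta_i|f_*(x_i)|\lesssim\|f_*\|_2,\qquad\Big|\frac1n\sum_i\theta_iz_i\phi_1(x_i)\Big|\lesssim\|\phi_1\|_2\|f_*\|_2 .$$

As $s'>d/2$, we have $\max_i\theta_i^2\le n/r^d$. Bernstein's inequality on a grid of $Cr^d$ points then gives $\|\phi_2\|_\infty\lesssim\sqrt{r^d/n}$ with probability $1-o(1)$. Finally,
$$\|\phi_2\|_2^2=\frac1{n^2}\sum_{i,j}\theta_i\theta_j\zeta_i\zeta_jD_r(x_i-x_j).$$
By Chebyshev's inequality, the diagonal part is at least $r^d/(Cn)$ with probability $1-o(1)$. The remaining part is centered, with variance at most $Cr^d/n^2$. Hence $\|\phi_2\|_2^2\ge r^d/(Cn)$ with probability $1-o(1)$. In case (b), none of these events depends on the parameters.

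*Step 4: conclusion.* Suppose that these events hold and that $\|\hat f-f_*\|_2\le\frac12\|f_*\|_2$. Then $\langle\hat f,f_*\rangle\ge\frac12\|f_*\|_2^2$. Since $\|\phi_1\|_2\le r^{-t}\|f_*\|_2$, applying (7) to $\phi_1$ gives $\mu\lesssim r^{-t}$.

Next apply (7) to $\phi_2$. We have $\frac1n\sum_i\theta_i\zeta_i\phi_2(x_i)=\|\phi_2\|_2^2$ and $\|K^{-1}\phi_2\|_2\le Cr^t\|\phi_2\|_2$. Therefore
$$\|\phi_2\|_2^2\lesssim\|f_*\|_2\,\|\phi_2\|_\infty .$$
This implies $r^{2s'+d}\lesssim n$, which is false for large $J$. Hence $\|\hat f-f_*\|_2>\frac12\|f_*\|_2\ge r^{-s'}/C$. ∎

## B Proofs of Sections 4, 5 and 6

We prove Theorems 3, 4 and 5 together. We first construct a good element of $\mathcal B_m$, and then show that the minimizer is close to it.

### B.1 Common notation

Set $\omega=1$ in Theorems 3 and 4. Set $\gamma=d$ in Theorem 4, and $\gamma=0$ otherwise. Define
$$A=N^{t-s},\qquad\Theta=nN^{-2s-d}.$$
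Then $\Theta=(R/N)^{d/2}$ in Theorem 3, and $\Theta=1$ otherwise. In all three cases,
$$t+\gamma=\frac{qs}{2-q},\qquad t\ge s,\qquad t>d,\qquad s>\frac{dt}{2t-d},\qquad\frac{\omega\rho A}n=N^{-2s}.\tag{8}$$
When $\gamma=0$, the fourth relation is equivalent to $s>d/q$. When $\gamma=d$, the condition on $q$ is equivalent to $t\ge s$, and the fourth relation follows from $s,t>d$.

Since $d(s-s')/s'<2d/q-d<s$, we also have
$$(R/N)^d\le N^s,\qquad m\lesssim nN^{-s}.\tag{9}$$
In particular, $m\le n/2$.

Let $a_j=a_{y_j}$ be the minimizer of the training loss $\ell(y_j,\cdot)$, and put
$$g_j(v)=\ell(y_j,a_j+v)-\ell(y_j,a_j).$$
Let $\epsilon_j=y_j$ in Theorem 5, and $\epsilon_j=(-1)^j$ otherwise. For some $b\lesssim1$,
$$g_j(v)\ge\frac\omega C\,(|v|-b)_+,\qquad g_j(v+e)\le C(\omega|v|+|e|)\quad\text{if }\epsilon_jv\ge0,\tag{10}$$
where the first bound holds for all $v$. In Theorems 3 and 4 this follows from Assumption 2. In Theorem 5, the function $\varphi=\ell_\omega(1,\cdot)$ satisfies $-1\le\varphi'\le\omega$ and $\varphi(v)\ge\omega|v|$. Its minimum is at most $\omega\log(e/\omega)$ and is attained at $\log(1/\omega-1)$. This gives (10) with $b=1+2\log(1/\omega)$.

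From now on, $L$ is the risk of the training loss. If $\|e\|_\infty\le1$, then
$$\|e\|_2^2/C-CN^{-2s}\le L(f_*+e)-L(f_*)\le C\|e\|_2^2+CN^{-2s}.\tag{11}$$
This follows from Assumption 3. In Theorem 5 that assumption holds for $\ell_0$, and smoothing adds the term $\omega\,\mathbb E[Ye(X)]$.

Finally, fix $\kappa$ with $d/2<\kappa<\min(s',t-d/2)$, and define
$$\|e\|_\star^2=\sum_k(1+|k|/R)^{2\kappa}|\hat e_k|^2 .$$
Direct summation gives, for $r\ge1$,
$$\|K_{>r}\|_2\le Cr^{d/2-t},\qquad\|K_{>r}\|_\infty\le Cr^{d-t},\qquad\|K_{>r}\|_\star\le Cr^{d/2-t}\ \text{ if }r\le R.\tag{12}$$

### B.2 The Nyström points

Call $r$ a *scale* if $r\in\{N,2N,4N,\dots\}$ and $r\le R$. For $r\ge1$, let $\mathcal Q_r$ be the partition of the torus into $\lceil r\rceil^d$ equal cubes. Let $\mathcal P$ be the space of real polynomials of degree at most $\lceil t\rceil$.

**Lemma 7.** *With probability at least $1-C/n$, the following hold.*

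*(a) For every scale $r$, every $Q\in\mathcal Q_r$ and every $P\in\mathcal P$,*
$$\max\{\epsilon_jP(x_j):\ j\le m,\ x_j\in Q,\ u_j\le(r/R)^d\}\ge\tfrac12\sup\nolimits_Q|P| .$$

*(b) For every $e\in H^\kappa$, we have $\sum_{j\le m}|e(x_j)|\lesssim m\|e\|_\star$.*

*(c) For every $Q\in\mathcal Q_N$, we have $\sum_{j\le m,\,x_j\in Q}1/\rho_j\lesssim\Theta AN^{-d}$.*

*(d) We have $\max_{j\le m}|a_j|\lesssim1$.*

*Proof.* (a) By equivalence of norms on $\mathcal P$, we can cut $Q$ into at most $C$ equal subcubes, on each of which every $P$ oscillates by at most $\frac12\sup_Q|P|$. It suffices that each subcube contains Nyström points of both signs $\epsilon_j$ with $u_j\le(r/R)^d$. For each subcube and sign, the expected number of such points is at least $(\log^2n)/C$. In Theorem 5 this uses the boundedness of $f_*$. A union bound concludes.

(b) By Chernoff's bound, every cube of $\mathcal Q_R$ contains at most $C\log^2n$ Nyström points. Now apply Cauchy–Schwarz and the sampling inequality (K2) of Appendix C.

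(c) By (8), $1/\rho=\omega AN^{-d}/\Theta$. The terms $\mathbf 1\{x_j\in Q\}/(1+Su_j)$ are independent and lie in $[0,1]$. Their sum has mean $\lesssim(R/N)^d$ if $S=0$, and mean $\lesssim1$ if $S=(R/N)^d$. Using (9) for Theorem 5, the mean is $\lesssim\Theta^2/\omega$ in all three cases. Chernoff's bound concludes.

(d) This follows from the tail condition in Assumption 2, or from $|a_j|\le\log(1/\omega)$ in Theorem 5. ∎

We work on this event from now on.

### B.3 A good element of the subspace

For a real measure $\nu$, put $|\nu|_r^2=\sum_{Q\in\mathcal Q_r}|\nu|(Q)^2$. If $\nu$ has a density, then $|\nu|_r\le r^{-d/2}\|\nu\|_2$. Call $\nu$ *admissible* if, for some scale $r$,
$$(r/N)^\gamma\,\|\nu\|_1\lesssim A,\qquad r^{d/2-t}\,|\nu|_r\lesssim N^{-s}.\tag{13}$$
The first condition controls the penalty paid for representing $\nu$ at scale $r$. The second controls the resulting error.

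**Lemma 8.** *For every admissible $\nu$, there is $v\in\mathbb R^m$ such that*
$$\epsilon_jv_j\ge0\ \text{ for all }j,\qquad\sum_j\rho_j|v_j|\lesssim\rho A,\qquad\|K*\nu-f_v\|_\star\lesssim N^{-s}.$$

*Proof.* We use a signed version of the norming set argument of Jetter et al. (1999). Fix $Q\in\mathcal Q_r$. In the dual of $\mathcal P$, consider the convex hull of the functionals $P\mapsto2|\nu|(Q)\,\epsilon_jP(x_j)$, over the indices in Lemma 7(a). By that lemma, its support function dominates $P\mapsto\int_QP\,d\nu$. This functional therefore belongs to the hull.

Doing this for every cube gives a vector $v$ with $\epsilon_jv_j\ge0$ and $|v|(Q)\le2|\nu|(Q)$, such that $\nu-v$ annihilates $\mathcal P$ on each cube. On the support of $v$,
$$\rho_j\le\rho\big(1+S(r/R)^d\big)\le2\rho(r/N)^\gamma .$$
This proves the second claim.

For $d/2<a\le t$, inequality (K3) and duality give $\|\nu-v\|_{H^{-a}}\le Cr^{d/2-a}|\nu|_r$. Using $a=t$ and $a=t-\kappa$, we obtain
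$$\|K*(\nu-v)\|_\star\le C\big(1+(r/R)^\kappa\big)\,r^{d/2-t}|\nu|_r\lesssim N^{-s}.\qquad∎$$

**Lemma 9.** *There are $O(\log^2n)$ admissible measures $\nu_\iota$ such that $\|f_*-\sum_\iota K*\nu_\iota\|_\star\lesssim N^{-s}$.*

*Proof.* By (K1), $\|\Pi_lf_*\|_2\le C2^{-ls'}$ and $\|\Pi_lf_*\|_\infty\le C$. Since $\kappa<s'$, the blocks with $2^l>R$ have total $\star$-norm at most $CR^{-s'}=CN^{-s}$. We discard them.

Fix $l$ with $2^l\le R$. Split $\Pi_lf_*$ into $O(\log n)$ pieces. One is its restriction to $\{|\Pi_lf_*|\le N^{-s}\}$. The others are
$$\psi=\Pi_lf_*\cdot\mathbf 1\{\alpha<|\Pi_lf_*|\le2\alpha\},\qquad\alpha=N^{-s},\,2N^{-s},\,4N^{-s},\dots$$
Let $V_l$ be a smooth Fourier cutoff, equal to one for $|k|\le2^{l+1}$ and zero for $|k|\ge2^{l+2}$. It is bounded on $L^1$ and $L^2$ uniformly in $l$, and $\Pi_lf_*$ is the sum of the $V_l\psi$ over all pieces.

Put $z=N^s\|\psi\|_2$. If $z\le1$, then $\|V_l\psi\|_\star\le CN^{-s}$, and we discard the piece. This applies in particular to the first piece. It remains to show that $\nu=K^{-1}V_l\psi$ is admissible when $z>1$.

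We have $\|\psi\|_2^2\le C\alpha^{2-q}2^{-lsq}$ and $\|\psi\|_1\le\|\psi\|_2^2/\alpha$. Eliminating $\alpha$ and using (8) gives
$$\|\psi\|_1\le C\|\psi\|_2^{-\vartheta}\,2^{-l(t+\gamma)},\qquad\vartheta=\frac{2q-2}{2-q}=\frac{t+\gamma-s}s\ge\frac\gamma t .$$
By (K1), it follows that
$$\|\nu\|_1\le CAz^{-\vartheta}(N/2^l)^\gamma,\qquad\|\nu\|_2\le C2^{lt}zN^{-s}.$$

Let $r_0=2^lz^{1/t}$. Since $z\le C(R/2^l)^{s'}$ and $s'\le t$, we have $r_0\le CR$. Let $r$ be the largest scale not exceeding $\max(r_0,N)$. Then $r\ge r_0/C$, so $r^{-t}\|\nu\|_2\le CN^{-s}$. This gives the second condition in (13).

For the first condition, suppose that $r_0\ge N$. Then
$$(r/N)^\gamma\|\nu\|_1\le CAz^{\gamma/t-\vartheta}\le CA .$$
If instead $r_0<N$, then $r=N$ and $2^l<N$. In that case $\|\nu\|_1\le C2^{lt}\|\Pi_lf_*\|_q\le C2^{l(t-s)}\le CA$. ∎

We now deal with the noisy center of the penalty,
$$c^0_j=\frac{a_j-f_*(x_j)}{\rho_j}.$$

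**Lemma 10.** *Outside an additional event of probability $C/n$, there is an admissible $\nu^0$ with $\|f_{c^0}-K*\nu^0\|_\star\lesssim N^{-s}$.*

*Proof.* In Theorems 4 and 5, Lemma 7(c) and (d) give $|c^0|(Q)\lesssim AN^{-d}$ for all $Q\in\mathcal Q_N$. Hence $\nu^0=c^0$ is admissible at scale $N$.

In Theorem 3, the $c^0_j$ have independent uniform signs, given the inputs and the absolute values. Moreover,
$$\Big(\sum_j(c_j^0)^2\Big)^{1/2}\lesssim\frac{\sqrt m}\rho\lesssim AN^{-d/2}.$$
Take $\nu^0=D_N*c^0$. By (K4), $\|\nu^0\|_2\lesssim A$, so $\nu^0$ is admissible at scale $N$. The remainder is $K_{>N}*c^0$. By (K4) and (12), its $\star$-norm is $\lesssim AN^{-t}=N^{-s}$. ∎

For $c=c^0+v$, we have $f_c(x_j)+\rho_jc_j=a_j+\rho_jv_j+(f_c-f_*)(x_j)$. Up to an additive constant, the last two terms of (2) therefore equal
$$\Omega(c)=\frac1n\sum_{j\le m}g_j\big(\rho_jv_j+(f_c-f_*)(x_j)\big)+\lambda\|\beta_c\|_{\mathcal H}^2\ \ge0 .$$

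Apply Lemma 8 to each $\nu_\iota$ and to $-\nu^0$. Let $\bar v$ be the sum of the resulting vectors, and put $\bar c=c^0+\bar v$.

**Proposition 11.** *The vector $\bar c$ depends only on the first $m$ observations, and*
$$\|f_{\bar c}-f_*\|_\star\lesssim N^{-s},\qquad\|\bar v\|_1\lesssim A,\qquad\Omega(\bar c)\lesssim N^{-2s}.$$

*Proof.* Lemmas 8–10 give the first bound, together with $\epsilon_j\bar v_j\ge0$ and $\sum_j\rho_j|\bar v_j|\lesssim\rho A$. The second bound follows since $\rho_j\ge\rho$.

By (10) and Lemma 7(b), the first term of $\Omega(\bar c)$ is $\lesssim\omega\rho A/n+mN^{-s}/n$. This is $\lesssim N^{-2s}$ by (8) and (9).

For the second term, note that $\rho A\le n$ and $\rho\|\bar c\|_1\lesssim m+\rho A\le2n$. Hence
$$\|\beta_{\bar c}\|_{\mathcal H}^2=\sum_j\bar c_j\big(f_{\bar c}(x_j)+\rho_j\bar c_j\big)\lesssim\|\bar c\|_1(1+\rho A)\lesssim n^2/\rho .$$
As $\lambda\le\rho/n^3$, the second term is $\lesssim1/n\le N^{-2s}$. ∎

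### B.4 Proof of Theorems 3, 4 and 5

We localize by convexity, as in van de Geer (2008). Condition on the first $m$ observations. Let $\Lambda=\log^Jn$, where $J$ is a large constant. The logarithmic powers hidden below do not depend on $J$. Define
$$V(w)=\sum_{j\le m}\Big(|w_j|-\frac{b+1}{\rho_j}\Big)_+,\qquad\mathcal C=\big\{w\in\mathbb R^m:\ \|f_w\|_2\le\Lambda N^{-s},\ V(w)\le\Lambda^2A\big\}.$$
The set $\mathcal C$ is compact and convex, with the origin in its interior. Every $w\in\mathcal C$ splits as $w'+w''$, with $|w_j'|\le(b+1)/\rho_j$ and $\|w''\|_1\le\Lambda^2A$. By Lemma 7(c),
$$\|w\|_1\lesssim\Lambda^2\Theta A.\tag{14}$$

*Step 1: a uniform bound.* Let $R_0=N^{2t/(2t-d)}$. We claim that, on $\mathcal C$,
$$\|f_w\|_\infty\lesssim\Lambda^2N^{-s}R_0^{d/2}.\tag{15}$$
The frequencies $|k|\le R_0$ contribute at most $CR_0^{d/2}\|f_w\|_2$. By (12),
$$\|K_{>R_0}*w''\|_\infty\le C\Lambda^2AR_0^{d-t}=C\Lambda^2N^{-s}R_0^{d/2}.$$
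The same argument handles $w'$ when $\Theta=1$. In Theorem 3 we have $R_0=R$, and Lemma 7(b) with (12) gives
$$\|K_{>R}*w'\|_\infty\lesssim\frac m\rho\,R^{d/2-t}\lesssim\Theta N^{-s}\le N^{-s}R^{d/2}.$$
This proves (15), whose right-hand side tends to zero by (8).

By (K2), we also have $\|f_{\bar c}-f_*\|_\infty\lesssim R^{d/2-s'}$, which tends to zero. For large $n$, both $\|f_w\|_\infty$ and $\|f_{\bar c}-f_*\|_\infty$ are thus at most $1/2$.

*Step 2: growth on the boundary.* Up to a constant, the conditional expectation of (2) is
$$F(c)=\frac{n-m}n\,L(f_c)+\Omega(c).$$
By Step 1 and the first bound in (10), every $w\in\mathcal C$ satisfies
$$\Omega(\bar c+w)\ge\frac{\omega\rho}{Cn}\big(V(w)-\|\bar v\|_1\big).$$
On the boundary of $\mathcal C$, either $V(w)=\Lambda^2A$ or $\|f_w\|_2=\Lambda N^{-s}$. In the first case we use the last display and (8), and in the second we use $\Omega\ge0$. In both cases, (11) and Proposition 11 give, for large $J$,
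$$F(\bar c+w)-F(\bar c)\ge\Lambda^2N^{-2s}/C.\tag{16}$$

*Step 3: the stochastic error.* Let $\varepsilon_i$ be independent uniform signs, and define $M$ by $M^d=\Lambda\Theta N^d$. Then $\sqrt{M^d/n}=\Lambda^{1/2}N^{-s}\le1$. Splitting $f_w$ at frequency $M$ gives
$$\mathbb E\sup_{w\in\mathcal C}\Big|\frac1n\sum_{i>m}\varepsilon_if_w(x_i)\Big|\le C\Lambda N^{-s}\sqrt{\frac{M^d}n}+\sup_{w\in\mathcal C}\|w\|_1\cdot\mathbb E\max_{j\le m}\Big|\frac1n\sum_{i>m}\varepsilon_iK_{>M}(x_i-x_j)\Big| .$$
By Bernstein's inequality and (12), the last expectation is $\lesssim M^{-t}\sqrt{M^d/n}$. By (14) and $t>d$,
$$\|w\|_1M^{-t}\lesssim\Lambda^2\Theta N^{-s}(\Lambda\Theta)^{-t/d}\le\Lambda N^{-s}.$$
The Rademacher average is therefore $\lesssim\Lambda^{3/2}N^{-2s}$. Since $n\ge N^{2s}$, inequality (K5) shows that, with probability at least $1-1/n$,
$$\sup_{w\in\mathcal C}\big|\hat L_\lambda(\beta_{\bar c+w})-\hat L_\lambda(\beta_{\bar c})-F(\bar c+w)+F(\bar c)\big|\lesssim\Lambda^{3/2}N^{-2s}.\tag{17}$$

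*Step 4: conclusion.* For large $J$, the lower bound (16) exceeds the upper bound (17). The convex function $w\mapsto\hat L_\lambda(\beta_{\bar c+w})$ is then strictly larger on the boundary of $\mathcal C$ than at the origin. Its minimizer lies in $\mathcal C$, and so
$$\|\hat\beta_{\lambda,m}-f_*\|_2\le\Lambda N^{-s}+\|f_{\bar c}-f_*\|_2\le2\Lambda N^{-s}.$$
By Step 1, $|\hat\beta_{\lambda,m}-f_*|\le1$ almost everywhere. The excess risk bounds now follow from Assumption 3, applied to $\ell_0$ in Theorem 5. ∎

## C Known results

We use the following standard inequalities. For (K1) and the band-limited case of (K2), see Schmeisser and Triebel (1987).

**(K1)** If $\phi$ has frequencies $|k|\le r$ with $r\ge1$, and $1\le q\le q'\le\infty$, then
$$\|\phi\|_{q'}\le Cr^{d/q-d/q'}\|\phi\|_q,\qquad\|K^{-1}\phi\|_q\le Cr^t\|\phi\|_q .$$

**(K2)** For fixed $a>d/2$ and all $r\ge1$,
$$\sum_{Q\in\mathcal Q_r}\sup_Q|\phi|^2\le Cr^d\sum_k(1+|k|/r)^{2a}|\hat\phi_k|^2 .$$
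If $\phi$ has frequencies at most $2^jr$, the left-hand side is at most $C(2^jr)^d\|\phi\|_2^2$. The general case follows by summing over dyadic blocks.

**(K3)** For fixed $a\in(d/2,t]$ and all $r\ge1$, the Bramble–Hilbert inequality holds:
$$\sum_{Q\in\mathcal Q_r}\inf_{P\in\mathcal P}\sup_Q|\phi-P|^2\le Cr^{d-2a}\|\phi\|_{H^a}^2 .$$
To see this, apply (K2) to the frequencies above $r$. For the other frequencies, use Taylor's formula on each cube and apply (K2) to the derivatives of order $\lceil t\rceil+1$.

**(K4)** For vectors $h_j$ in a Hilbert space and independent uniform signs $\varepsilon_j$ (Pinelis, 1994),
$$\mathbb P\Big(\Big\|\sum_j\varepsilon_jh_j\Big\|^2>v\sum_j\|h_j\|^2\Big)\le2e^{-v/2}\qquad(v>0).$$

**(K5)** Let $\ell$ be $G$-Lipschitz and let $f_0$ be fixed. Let $W$ be a separable class of functions with $\|f\|_\infty\le1$ and $\mathbb Ef(X)^2\le\sigma^2$. Put $\Phi_f(x,y)=\ell(y,f_0(x)+f(x))-\ell(y,f_0(x))$. For sums over at most $n$ independent observations, with probability at least $1-1/n$,
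$$\sup_{f\in W}\Big|\frac1n\sum_i\big(\Phi_f(x_i,y_i)-\mathbb E\Phi_f\big)\Big|\le CG\Big(\mathbb E\sup_{f\in W}\Big|\frac1n\sum_i\varepsilon_if(x_i)\Big|+\sigma\sqrt{\frac{\log n}n}+\frac{\log n}n\Big).$$
This combines symmetrization, contraction and Bousquet's inequality (Boucheron et al., 2013, Chapters 11 and 12).

**Proof of Proposition 1.** Fix a smooth nonzero $\chi$ supported in the unit ball. For an integer $r$, the class $\mathcal F$ contains $r^d$ functions $f_z=C^{-1}r^{d/q-s}\chi(r(\cdot-z))$ with disjoint supports. Their common $L^2$ norm is of order $r^{-s'}$.

(a) Let $g_z$ be the conditional mean of $Y$ under $f_z$, and put $\delta=\|g_z\|_2$, which is of order $r^{-s'}$. For a linear estimator $\hat g$, write
$$T_z=\langle\hat g,g_z\rangle/\delta^2=\sum_iw_{iz}y_i,\qquad W=\sum_{i,z}w_{iz}^2 .$$

Suppose that $\mathbb P(W\ge1)\ge1/2$, and take $f_*=0$. Given the weights, $\sum_zT_z^2$ has mean $W$ and second moment at most $3W^2$. The Paley–Zygmund and Bessel inequalities give $\|\hat g\|_2^2\ge\delta^2/2$ with probability at least $1/24$.

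Otherwise, choose $r$ so that $r^{2s'+d}$ is a large constant multiple of $n$, up to rounding; we use this same $r$ in the first case. With probability $1-o(1)$, we have $\sum_ig_z(x_i)^2\le Cn\delta^2$ for all $z$. Under $f_z$, the conditional second moment of $T_z$ is then at most $(1+Cn\delta^2)\sum_iw_{iz}^2$. On the event $W<1$, its average over $z$ is at most $(1+Cn\delta^2)/r^d\le1/8$. Hence, for some $z$, we have $T_z<1/2$, and so $\|\hat g-g_z\|_2\ge\delta/2$, with probability at least $1/5$.

(b) Take the least $r$ with $r^d\ge2m$. On average over $z$, projection onto an $m$-dimensional space retains at most half of $\|f_z\|_2^2$. It therefore retains at most three quarters for at least one third of the indices. Averaging over the random space proves the claim. ∎
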